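# A SHORT PROOF OF THE HANSON–RUSSO THEOREM ON STOCHASTIC APPROXIMATION FOR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Suppose $\phi$ is a monotone location functional which is strongly consistent for each distribution $F_x$, even when finitely many observations are altered, and suppose $\phi(F_x)=\alpha$ has a unique root. Hanson and Russo proved that their $\phi$-process with slope $R$ converges almost surely to this root if the quantile curves of $\{F_x\}$ are nondecreasing with slopes at most $2R-\delta$, where $\delta>0$. A shorter proof is given, in which the process need not first be shown to be bounded. The same argument yields, under their respective hypotheses, the two other convergence theorems stated by these authors.

## 1. Introduction.

Suppose that an experiment run at a real level $x$ gives a response with distribution function $F_x$. Let $\phi$ be a real valued functional whose domain includes every $F_x$ and every empirical distribution function, and put $\theta(x)=\phi(F_x)$. Write $\phi(z_1,\ldots,z_n)$ for its value at the empirical distribution function of $z_1,\ldots,z_n$. To solve $\theta(x)=\alpha$, the *$\phi$-process* of Hanson and Russo (1986) fixes a slope $R>0$ and chooses levels as follows:

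(1.1) The first levels $x_1,\ldots,x_{n_0}$, and their number $n_0\ge1$, are arbitrary and may be random.

(1.2) Given $x_1,\ldots,x_k$ and $y_1,\ldots,y_{k-1}$, the response $y_k$ has distribution function $F_{x_k}$.

(1.3) For $n\ge n_0$ the next level is $x_{n+1}=x_n-[\ell_n(x_n)-\alpha]/R$, where

$$\ell_n(x)=\phi\big(y_1+R(x-x_1),\ldots,y_n+R(x-x_n)\big).$$

Thus $\ell_n(x)$ is the value of $\phi$ after the data have been projected to level $x$ along lines of slope $R$.

The idea of our proof is this. Say the root is $0$, and the process moves to a positive level at least as far from $0$ as all earlier levels. Projected to that level, every past response is at least as large as a response at a certain small level $a>0$. So in the long run the projected data have a $\phi$-value of at least $\theta(a)>\alpha$. But the new level was chosen to make that value exactly $\alpha$. The argument leaves room for a small error and for finitely many exceptional observations. With these allowances, every sequence which fails to converge to $0$, bounded or not, makes infinitely many such moves on one side or the other.

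For the mean, the procedure is that of Robbins and Monro (1951), and $\ell_n$ is the least squares line with known slope (compare Lai and Robbins (1979)). For a quantile it is the procedure of Hanson and Russo (1981). The general convergence result is Theorem 3.1 of Hanson and Russo (1986), and theirs is the only earlier proof of it known to us. That proof has two stages. An induction shows that the process is bounded, and a second argument shows that a finite positive upper limit for the error could be lowered. Each stage has its own chain of estimates, with the sample split into pieces.

Our purpose is to replace both stages by one comparison, made at times when the error nearly sets a record. We keep two ideas of Hanson and Russo: the quantile coupling, and the use of i.i.d. samples at fixed levels on either side of the root. Examining a process with memory only when it dominates its past is also an old device, familiar from Razumikhin's method for delay equations (see Myshkis (1995)).

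Sections 2 and 3 contain the whole proof. In Sections 4 and 5 we apply the argument to Theorems 2.1 and 4.1 of the 1986 paper. Their proofs were deferred there to a technical report, Hanson and Russo (1985), which we have not seen. Section 6 has two remarks on the slope condition.

## 2. Assumptions and a lemma.

Throughout, $0<\delta<R$, $K=2R-\delta$, and $r^+=\max\{r,0\}$. The assumptions on $\phi$ are:

(2.1) the equation $\theta(x)=\alpha$ has exactly one solution $x_\phi$;

(2.2) if $X$ is stochastically at least $Y+C$ for a constant $C$, and the distribution functions $F_X,F_Y$ are in the domain of $\phi$, then $\phi(F_X)\ge\phi(F_Y)+C$; and

(2.3) if $Y_1,Y_2,\ldots$ are i.i.d. from some $F_x$, $B$ is real, and $j\ge0$ is an integer, then

$$\phi(\underbrace{B,\ldots,B}_{j},Y_1,\ldots,Y_n)\to\theta(x)\quad\text{a.s.}$$

By (2.2), $\phi(z_1,\ldots,z_n)$ is nondecreasing in each entry, and adding $C$ to all the entries adds $C$ to its value. Hence (1.3) says that

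$$\ell_n(x)=\alpha+R(x-x_{n+1})\qquad\text{for all real }x\text{ and all }n\ge n_0.\tag{2.4}$$

Any finite list of numbers lies between two integers $-B$ and $B$. So monotonicity and countably many applications of (2.3) show that, with probability one,

$$\phi(z_1,\ldots,z_j,Y_{m+1},\ldots,Y_n)\to\theta(x)\quad\text{for all }j,m\ge0\text{ and all real }z_1,\ldots,z_j.\tag{2.5}$$

We use the usual quantile coupling. Let $F^{-1}(u)=\min\{s:F(s)\ge u\}$. If $Y$ has distribution function $F$ and $V$ is an independent uniform variable on $(0,1)$, then $U=(1-V)F(Y-)+VF(Y)$ is uniform and $Y=F^{-1}(U)$ a.s. (Rüschendorf (2009)). Apply this conditionally to each $y_k$ and $F_{x_k}$, with fresh uniform variables $v_k$. The resulting $u_k$ is uniform and independent of

$$\mathcal G_k=\sigma(x_1,\ldots,x_k;\ y_1,\ldots,y_{k-1};\ v_1,\ldots,v_{k-1}),$$

and is $\mathcal G_{k+1}$-measurable. Put $y_k^x=F_x^{-1}(u_k)$. Then $y_k=y_k^{x_k}$ a.s., and for fixed $x$ the sequence $y_1^x,y_2^x,\ldots$ is i.i.d. from $F_x$.

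**LEMMA 2.1.** *Let $\{x_n\}$ be any real sequence with $L=\limsup|x_n|>t$, and let $\varepsilon>0$. There is an $m$ such that, for infinitely many $n>m$,*

$$M_n:=|x_{n+1}|+\varepsilon\ \ge\ \max\{t,|x_{m+1}|,\ldots,|x_n|\}.\tag{2.6}$$

Proof. If $L=\infty$, take $m=0$ and those $n$ for which $|x_{n+1}|$ exceeds $t$ and all earlier $|x_k|$. Otherwise take $m$ with $|x_k|<L+\varepsilon/2$ for $k>m$, and those $n$ for which $|x_{n+1}|>L-\varepsilon/2$. ∎

## 3. The non-i.i.d. case.

**THEOREM 3.1** (Hanson and Russo (1986), Theorem 3.1). *Assume (2.1) through (2.3), and assume that*

$$F_z(s)\le F_x(s)\le F_z\big(s+K(z-x)\big)\qquad\text{for all }s\text{ and all }x\le z.\tag{3.1}$$

*Then the $\phi$-process satisfies $x_n\to x_\phi$ a.s.*

Proof. Shift the levels and subtract $\alpha$ from $\phi$, so that $x_\phi=\alpha=0$. It is enough to show, for each fixed $t>0$, that $\limsup|x_n|\le t$ a.s. Put $a=\delta t/K$. Then

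$$R(M-x)\ge K(a-x)^+\qquad\text{whenever }M\ge\max\{t,|x|\},\tag{3.2}$$

since the left side is nonnegative and $R(M-x)-K(a-x)=RM+(R-\delta)x-\delta t\ge\delta(M-t)\ge0$. In terms of quantiles, (3.1) reads $y_k^z\le y_k^x+K(z-x)^+$ for all $x$ and $z$. Taking $x=\pm x_k$ in (3.2), we find that for $M\ge\max\{t,|x_k|\}$,

$$y_k+R(M-x_k)\ge y_k^{a}\qquad\text{and}\qquad y_k+R(-M-x_k)\le y_k^{-a}.\tag{3.3}$$

By (2.1), (2.2) and (3.1), $\theta$ is nondecreasing and vanishes only at $0$. So we may choose $\varepsilon>0$ with $R\varepsilon<\min\{\theta(a),-\theta(-a)\}$. Fix an outcome at which (2.5) holds for $\{y_k^a\}$ and $\{y_k^{-a}\}$, and suppose that $\limsup|x_n|>t$. Let $m$ be given by Lemma 2.1, let $n\ge n_0$ satisfy (2.6), and write $z_k=y_k-Rx_k$. Use (2.4), and bound the entries of $\ell_n(\pm M_n)$ by $z_k$ for $k\le m$ and by (3.3) for $k>m$. This gives

$$\begin{aligned}
R\varepsilon=\ell_n(M_n)&\ge\phi(z_1,\ldots,z_m,y_{m+1}^{a},\ldots,y_n^{a})&&\text{if }x_{n+1}\ge0,\\
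-R\varepsilon=\ell_n(-M_n)&\le\phi(z_1,\ldots,z_m,y_{m+1}^{-a},\ldots,y_n^{-a})&&\text{if }x_{n+1}<0.
\end{aligned}\tag{3.4}$$

The right sides tend to $\theta(a)>R\varepsilon$ and $\theta(-a)<-R\varepsilon$. So neither line can hold for infinitely many $n$, contrary to Lemma 2.1. ∎

## 4. The i.i.d. case.

When the distributions are translates of one another, $\theta$ need not be monotone.

**THEOREM 4.1** (Hanson and Russo (1986), Theorem 2.1). *Assume (2.1) through (2.3), and assume that:*

(4.1) *$F_x(s)=G(s-\theta(x))$ for all $x$ and $s$, where $G$ is a fixed distribution function;*

(4.2) *$0<[\theta(x)-\alpha]/[x-x_\phi]\le K$ for $x\ne x_\phi$; and*

(4.3) *$\inf\{|\theta(x)-\alpha|:|x-x_\phi|\ge t\}>0$ for each $t>0$.*

*Then the $\phi$-process satisfies $x_n\to x_\phi$ a.s.*

Proof. Again take $x_\phi=\alpha=0$, so that $y_k=y_k^0+\theta(x_k)$. Fix $t>0$ and put

$$c=\min\Big\{\delta t/2,\ \inf_{|x|\ge t/2}|\theta(x)|\Big\}>0.$$

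If $M\ge\max\{t,|x|\}$, then $\theta(x)+R(M-x)\ge c$. Indeed, the left side is at least $Kx+R(M-x)\ge\delta M$ when $x\le0$, at least $Rt/2$ when $0<x<t/2$, and at least $\theta(x)$ when $x\ge t/2$. The same bound applies to the function $-\theta(-x)$.

Therefore (3.3) holds with $y_k^0\pm c$ in place of $y_k^{\pm a}$. For these two sequences the limits in (2.5) are $\pm c$. Choosing $0<\varepsilon<c/R$, we get the same contradiction from (3.4). ∎

## 5. The vector case.

Now let the responses be vectors $y_k=(y_k^{(1)},\ldots,y_k^{(d)})$, and let $F_x$ have marginals $F_x^{(i)}$. Each coordinate has its own functional $\phi^{(i)}$, from which $\theta^{(i)}$ and $\ell_n^{(i)}$ are formed as in Section 1. Let $f:\mathbb R^d\to\mathbb R$ be nondecreasing in each variable and satisfy $f(r_1+C,\ldots,r_d+C)=f(r_1,\ldots,r_d)+C$. In this section put

$$\theta=f(\theta^{(1)},\ldots,\theta^{(d)}),\qquad \ell_n=f(\ell_n^{(1)},\ldots,\ell_n^{(d)}).$$

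The *$(\phi,f)$-process* with lower bound $A$ is given by (1.1), (1.2) and

$$x_{n+1}=\max\{A,\ x_n-[\ell_n(x_n)-\alpha]/R\},\qquad n\ge n_0.\tag{5.1}$$

**THEOREM 5.1** (Hanson and Russo (1986), Theorem 4.1). *Assume that $\theta(x)=\alpha$ has exactly one solution $x_0$, and that $A<x_0$. For each $i$, assume that $\phi^{(i)}$ and $\{F_x^{(i)}\}$ satisfy (2.2) and (2.3), and that:*

(5.2) *$F_z^{(i)}\le F_x^{(i)}$ and $\theta^{(i)}(z)-\theta^{(i)}(x)\le K(z-x)$ whenever $x\le z$; and*

(5.3) *$\phi^{(i)}(\lambda F+(1-\lambda)G)$ lies between $\phi^{(i)}(F)$ and $\phi^{(i)}(G)$ whenever $0<\lambda<1$ and $F$, $G$ and the mixture are empirical distribution functions.*

*Then the $(\phi,f)$-process satisfies $x_n\to x_0$ a.s.*

The slope bound now concerns only the $\theta^{(i)}$, so we shall compare with samples at finitely many levels rather than two. The coupling of Section 2 is applied to each coordinate separately. In the next lemma a coordinate is fixed and its superscript is dropped.

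**LEMMA 5.1.** *Assume (2.2), (2.3) and (5.3). Let $b_k$ be a Borel function of $x_k$ with values in a fixed finite set $S$ of levels, let $g:S\to\mathbb R$, and put $w_k=y_k^{b_k}+g(b_k)$. With probability one, for all $m$ and all $z_1,\ldots,z_m$, the upper and lower limits of $\phi(z_1,\ldots,z_m,w_{m+1},\ldots,w_n)$ lie between $\min_S(\theta+g)$ and $\max_S(\theta+g)$.*

Proof. Fix $b\in S$. Let $\tau_j$ be the $j$-th index $k$ with $b_k=b$, and put $Y_j=y_{\tau_j}^b$. If there is no such index, let $Y_j$ be a fresh independent draw from $F_b$. The event $\{\tau_j=k\}$, and the values of $Y_1,\ldots,Y_{j-1}$ on it, are determined by $\mathcal G_k$, while $y_k^b$ is independent of $\mathcal G_k$. Summing over $k$ and the remaining case shows that the $Y_j$ are i.i.d. from $F_b$. (This is the optional skipping argument of Doob (1936).) Fix an outcome at which (2.5) holds for each of these finitely many sequences.

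Divide the entries $w_{m+1},\ldots,w_n$ into blocks according to the value of $b_k$, keeping one block for each $b$ which occurs infinitely often. Put the finitely many other entries, together with $z_1,\ldots,z_m$, into one of these blocks. By (2.5), the $\phi$-value of block $b$ tends to $\theta(b)+g(b)$. By repeated use of (5.3), the $\phi$-value of the whole list lies between the smallest and largest values for the blocks. ∎

Proof of Theorem 5.1. Take $x_0=\alpha=0$, fix $t>0$, and put $a=\delta t/K$. Since $\theta$ is nondecreasing and vanishes only at $0$, we can choose $\varepsilon>0$ with

$$(R+K)\varepsilon<\min\{\theta(a),-\theta(-a)\}.\tag{5.4}$$

Let $D\ge\max\{a,|A|+\varepsilon\}$ be a multiple of $\varepsilon$, and let $S$ consist of the multiples of $\varepsilon$ in $[-D,D]$. Obtain $b_k$ and $c_k$ by truncating $x_k$ to $[-D,D]$ and rounding to $S$, down and up respectively. Fix an outcome at which the conclusion of Lemma 5.1 holds, in every coordinate, for

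$$w_k=y_k^{b_k}+K(a-b_k)^+\qquad\text{and}\qquad w_k'=y_k^{c_k}-K(a+c_k)^+.$$

By (2.2) and (5.2), for every $b$,

$$\theta^{(i)}(b)+K(a-b)^+\ge\theta^{(i)}(a),\qquad\theta^{(i)}(b)-K(a+b)^+\le\theta^{(i)}(-a).\tag{5.5}$$

Suppose $\limsup|x_n|>t$. Apply Lemma 2.1, enlarging $m$ so that $m\ge n_0$, and consider only those $n$ which satisfy (2.6). The first $m$ entries of $\ell_n^{(i)}(\pm M_n)$ are bounded as in (3.4).

Suppose $x_{n+1}\ge0$ for infinitely many of these $n$. The bound $A$ is then inactive, so $\ell_n(M_n)=R\varepsilon$. For $m<k\le n$ we have $x_k\ge A$. Hence $b_k\le x_k$, and either $x_k<b_k+\varepsilon$ or $b_k=D\ge a$. By (3.2) and (5.2), in each coordinate

$$y_k+R(M_n-x_k)\ge y_k^{b_k}+K(a-x_k)^+\ge w_k-K\varepsilon.$$

Lemma 5.1 and (5.5) give $\liminf\ell_n^{(i)}(M_n)\ge\theta^{(i)}(a)-K\varepsilon$ along these $n$. The two properties of $f$ now give $R\varepsilon\ge\theta(a)-K\varepsilon$, contrary to (5.4).

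Otherwise $A\le x_{n+1}<0$ for infinitely many of these $n$. Then $M_n\le D$, and (5.1) gives $\ell_n(-M_n)\ge-R\varepsilon$. For $m<k\le n$ we have $|x_k|\le D$, so $x_k\le c_k<x_k+\varepsilon$. Thus in each coordinate

$$y_k+R(-M_n-x_k)\le y_k^{c_k}-K(a+x_k)^+\le w_k'+K\varepsilon.$$

Lemma 5.1, (5.5) and the properties of $f$ give $-R\varepsilon\le\theta(-a)+K\varepsilon$, again contrary to (5.4). ∎

## 6. Remarks.

Hanson and Russo observed, without giving the proof, that the second inequality in (3.1) is needed only for $x\le x_\phi\le z$. To obtain this version, use the smaller level $a=\delta t/(3R)$, for which (3.2) remains true. The first half of (3.3) follows as before if $x_k\le0$ or $x_k\ge a$. If $0<x_k<a$, it follows from $y_k\ge y_k^0\ge y_k^a-Ka$ and $R(M-x_k)\ge2Rt/3\ge Ka$. The second half is symmetric, and the rest of the proof is unchanged.

Theorem 3.1 fails for $\delta=0$. Let $F_x$ be the point mass at $2Rx$, let $\phi(F)=F^{-1}(1/2)$, and take $\alpha=0$, $n_0=1$ and $x_1=1$. Conditions (2.1) through (2.3) hold, and (3.1) holds with $K=2R$. But $x_{n+1}=-\phi(x_1,\ldots,x_n)$, so every $x_n$ equals $1$ or $-1$, whereas $x_\phi=0$.
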